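# A Stochastic Approximation Method with Weighted Max-Norm Projections and Minimax Rates for Monotone Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Topaloglu showed that Q-learning converges almost surely when its iterates are projected, in the max norm, onto the monotone vectors. In this paper, we determine how much such projections can save. We first develop a stochastic approximation method that averages observations over blocks of states and projects the averages in a weighted max norm. The resulting Q-learning algorithm has monotone iterates, converges almost surely on every finite partial order, and satisfies a finite-time error bound at each state. On a $d$-dimensional grid with $n$ states, under exploration and bounded transition density conditions, its average error after $k$ iterations is of order $k^{-1/(d+2)}$, up to logarithmic factors in $k$ and $n$. This rate is minimax optimal. We then analyze the original method and show that, with the best deterministic nonincreasing step sizes, it takes $\Theta(n^2)$ iterations in the worst case to reach a small fixed average error in monotone estimation. The new method takes a number of iterations that is polylogarithmic in $n$.

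---

Many Markov decision problems have value functions that are known in advance to be monotone in the state. An observation at one state then carries information about other states, and a learning algorithm might succeed without visiting most of them. A common way to use this information is to follow each stochastic approximation step with a projection that restores monotonicity. To our knowledge, the existing guarantees for these projected algorithms are asymptotic, so they do not tell us whether the projection saves any samples.

In this paper, we give a projection that provably does, and we show that the established one can be slower than not projecting at all. Two papers are closest to our work. The first is Kunnumkal and Topaloglu [2010]. They update one component at a time, project in the max norm, and prove almost sure convergence on totally ordered states, both for estimation (their Proposition 2) and for Q-learning (their Proposition 6). Kunnumkal and Topaloglu [2008] treat the Euclidean projection. The second is Jiang and Powell [2015], who prove almost sure convergence for finite horizon problems on partially ordered states, using the leveling operation of Topaloglu and Powell [2003]. Our lower bound applies to that operation too.

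Finite-time bounds for standard Q-learning are well developed; see Wainwright [2019], Li et al. [2024] and the survey of Chen et al. [2026]. These bounds require at least as many samples as there are state-action pairs. Shah and Xie [2018] avoid this requirement through Lipschitz continuity, which we do not assume. Xie and Jiang [2021] need only a finite class $\mathcal F$ that approximates the optimal Q-factors, together with a bounded density condition that we also use. Their batch method enumerates $\mathcal F$ and finds an $\epsilon$-optimal policy from about $\epsilon^{-4}\log|\mathcal F|$ independent samples. For a net of the monotone vectors on a total order, this gives $\epsilon^{-5}$ up to logarithms. We obtain $\epsilon^{-3}$ with an incremental algorithm and adaptive sampling.

Several of our tools are borrowed. The max-min formula for weighted max-norm isotonic regression is classical; see Ubhaya [1974] and Stout [2018]. Comparing local averages at many scales is a familiar idea in shape-restricted regression [Dümbgen 2003; Yang and Barber 2019]. Fokianos, Leucht, and Neumann [2020] obtain the rate $k^{-1/(d+2)}$ for regression from averages over rectangles. The stability of value iteration under a fixed aggregation of states is studied by Tsitsiklis and Van Roy [1996]. Our projection in effect selects the aggregation at each state, without knowledge of the sampling distribution or the target accuracy. The induction over shrinking errors follows Tsitsiklis [1994], and our lower bound for the original method uses the connection between particle systems and monotone subsequences described by Aldous and Diaconis [1995].

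Our contributions are as follows. 1) We give a Q-learning algorithm with max-norm projections that converges on any finite partial order and has an explicit error bound at every state. The only shape assumption is that the optimal Q-factors are monotone. 2) On grids, we obtain a rate that is minimax optimal, up to logarithms, in the number of samples, the number of actions and the density bound. 3) We prove a finite-time bound for the unmodified algorithm of Kunnumkal and Topaloglu [2010] and show that its quadratic dependence on the number of states is sharp.

Section 1 develops the stochastic approximation method. Section 2 applies it to Q-learning. Section 3 analyzes the original method.

## 1 The Block Stochastic Approximation Method

Let $\mathcal S$ be a set of $n$ states with a partial order $\preceq$. Fix $H\ge1$, and let $\mathcal V$ be the set of $v\in[0,H]^{\mathcal S}$ with $v(i)\le v(j)$ whenever $i\preceq j$. We write $\|\cdot\|$ for the max norm and $\|v\|_\nu=\sum_j\nu(j)|v(j)|$ for a probability vector $\nu$. The indicator function is $\mathbf 1(\cdot)$, and w.p.1 abbreviates with probability 1.

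A *block* is a set $B\subseteq\mathcal S$ with a least element $B^-$ and a greatest element $B^+$. We write $B\preceq j$ if $B^+\preceq j$, and $j\preceq B$ if $j\preceq B^-$. We fix a family $\mathcal B$ of blocks that contains all singletons. Our main example is the *dyadic grid*. Here $\mathcal S=\{1,\dots,N\}^d$ has the componentwise order, and $\mathcal B$ consists of all products of intervals of the form $\{i2^s+1,\dots,(i+1)2^s\}\subseteq\{1,\dots,N\}$. In this case $|\mathcal B|\le2^dn$.

Any block averages of a monotone vector, however they are weighted, lie in the cone
$$\mathcal K=\{x\in\Re^{\mathcal B}: x(B)\le x(\{j\})\le x(C)\text{ whenever }B\preceq j\preceq C\}.$$
For $w\in\Re^{\mathcal B}$ and positive weights $u\in\Re^{\mathcal B}$, define
$$\Pi^u_w(j)=\max_{B\preceq j}\ \min_{C\succeq j}\ \frac{u(B)w(B)+u(C)w(C)}{u(B)+u(C)}.\tag{1}$$
The next proposition identifies (1) as a max-norm projection.

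**Proposition 1** *If $w\in[0,H]^{\mathcal B}$, then $\Pi^u_w\in\mathcal V$. Moreover, some minimizer $x$ of $\max_Bu(B)|w(B)-x(B)|$ over $\mathcal K$ satisfies $x(\{j\})=\Pi^u_w(j)$ for all $j$.*

**Proof** We show that (1) balances the largest weighted violation among the blocks below $j$ against the largest among the blocks above $j$. Appendix A has the details. □

The proof also shows that each component of (1) solves a linear program in two variables, so it can be computed in $O(|\mathcal B|)$ time [Megiddo 1983]. We use the following method to estimate an unknown $\theta\in\mathcal V$.

**Algorithm 1**

(1) Start with $w_1\in[0,H]^{\mathcal B}$, $u_1\equiv1$, $v_1=\Pi^{u_1}_{w_1}$ and $k=1$.

(2) Observe a state $J_k$ and a value $\eta_k\in[0,H]$. With step sizes $\beta_k(B)\in[0,1]$ that vanish unless $J_k\in B$, set
$$w_{k+1}(B)=w_k(B)+\beta_k(B)\,[\eta_k-w_k(B)]\quad\text{for all }B\in\mathcal B.$$

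(3) With positive weights $u_{k+1}$, set $v_{k+1}=\Pi^{u_{k+1}}_{w_{k+1}}$.

(4) Repeat from Step 2 with $k+1$ in place of $k$.

Unlike the original method, Algorithm 1 does not overwrite its stored averages with their projection. For the finite-time results, we start from $m_1\equiv1$ and use
$$\begin{gathered}\alpha_k=\min\Big\{\frac12,\frac{2H\log^2(k+8)}{k}\Big\},\qquad m_{k+1}(B)=(1-\alpha_k)\,m_k(B)+\alpha_k\mathbf 1(J_k\in B),\\ \beta_k(B)=\frac{\alpha_k\mathbf 1(J_k\in B)}{m_{k+1}(B)},\qquad u_{k+1}(B)=\sqrt{m_{k+1}(B)}.\end{gathered}\tag{2}$$
Thus $m_k(B)$ measures how often $B$ was visited recently. Letting $\mathcal F_k$ be the history before iteration $k$, we consider the following assumptions.

(A1) We have $\theta\in\mathcal V$ and $\mathbb E\{\eta_k\mid\mathcal F_k,J_k\}=\theta(J_k)$.

(A2) Each $\beta_k(B)$ is determined by $\mathcal F_k$ and $J_k$, with $\sum_k\beta_k(B)=\infty$ and $\sum_k\beta_k(B)^2<\infty$ w.p.1.

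(A3) The step sizes and weights follow (2), and $\mathbb P\{J_k=j\mid\mathcal F_k\}\ge\rho\,\mu(j)$ for all $j,k$, where $\rho\in(0,1]$ and $\mu$ is a positive probability vector.

The algorithm does not use $\rho$ or $\mu$. For $\delta\in(0,1)$, put
$$\Lambda_k=\log\frac{3|\mathcal B||\mathcal A|k^2}{\delta},\qquad r_k(B)=17H\sqrt{\frac{\alpha_k\Lambda_k}{\rho\,\mu(B)}},$$
where the number of actions $|\mathcal A|$ equals 1 for estimation. Our error bound at state $j$ is
$$\Delta_k^\theta(j)=\min\Big\{H,\min_{C\succeq j}[\theta(C^+)+r_k(C)]\Big\}-\max\Big\{0,\max_{B\preceq j}[\theta(B^-)-r_k(B)]\Big\}.\tag{3}$$
It uses the block on each side of $j$ that best trades the variation of $\theta$ against sampling error.

**Proposition 2** *Let $\{v_k\}$ be generated by Algorithm 1 under (A1). If either (A2) or (A3) holds, then $v_k\to\theta$ w.p.1. Under (A3), for each $k$, with probability at least $1-\delta$ we have $|v_k(j)-\theta(j)|\le\Delta^\theta_k(j)$ for all $j$.*

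Taking singletons in (3) gives
$$\Delta_k^\theta(j)\le2\,r_k(\{j\}).\tag{4}$$
Larger blocks remove the polynomial dependence on $n$.

**Lemma 3** *On the dyadic grid, let $\mu$ be a product distribution and $\kappa\ge1$. Put $\ell=2(1+\log_2N)$ and*
$$\sigma_k=\big(\kappa^d\ell^d\alpha_k\Lambda_k/\rho\big)^{1/(d+2)}.$$
*Then $\|\Delta_k^\theta\|_\nu\le(2d+34)H\sigma_k$ for every $\theta\in\mathcal V$ and every probability vector $\nu\le\kappa\mu$.*

**Proof** We compare each state with nearby blocks of a suitable mass and telescope the increments of $\theta$. Appendix B has the details. □

We prove Proposition 2 in the next two subsections.

### 1.1 Preliminary Results

The first lemma shows that one accurate block on each side of a state suffices, even when the other blocks have few observations.

**Lemma 4** *Let $\theta\in\mathcal V$ and $D,R\ge0$. Suppose that every $B\in\mathcal B$ satisfies*
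$$\theta(B^-)-D-R/u(B)\le w(B)\le\theta(B^+)+D+R/u(B).$$
*Then, whenever $B\preceq j\preceq C$,*
$$\theta(B^-)-D-2R/u(B)\le\Pi^u_w(j)\le\theta(C^+)+D+2R/u(C).$$

**Proof** Fix $C\succeq j$. Every $B\preceq j$ has $\theta(B^+)\le\theta(C^+)$, so the fraction in (1) is at most $\theta(C^+)+D+2R/[u(B)+u(C)]$. This gives the upper bound. For the lower bound, fix $B\preceq j$ and use $\theta(C^-)\ge\theta(B^-)$ for every $C\succeq j$. □

The coefficient of $D$ in Lemma 4 is exactly one, which will preserve the contraction in Q-learning. To prepare for that application, we now allow biased observations. We also allow $J_k$ to take an idle value that belongs to no block. Let $\bar\eta_k=\mathbb E\{\eta_k\mid\mathcal F_k,J_k\}$ and $b_k=|\bar\eta_k-\theta(J_k)|$, with $b_k=0$ at idle iterations.

When $\alpha_k<1/2$, we write $\alpha=\alpha_k$ and $T=\lceil\log(k+8)/\alpha\rceil$. The sequence $\{\alpha_s\}$ is nonincreasing, and $\log(k+8)/\alpha>4$ gives $T\le1.25\log(k+8)/\alpha$. Hence
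$$\alpha\le\alpha_s\le2\alpha\ \text{ for }\tfrac k2\le s\le k,\qquad\alpha\ge\frac{e^2}k,\qquad(1-\alpha)^T\le\alpha,\qquad\frac k{2T}\ge0.8H\log(k+8)>1.\tag{5}$$

**Lemma 5** *Let $\theta\in\mathcal V$ and let $\{v_k\}$ be generated by Algorithm 1.*

(1) *Under (A2), $\limsup_k\|v_k-\theta\|\le\limsup_kb_k$ w.p.1.*

(2) *Under (A3), fix $k$ with $\alpha_k<1/2$ and let $D_t=\max_{t-T\le s<t}b_s$. With probability at least $1-\delta/|\mathcal A|$, for all $k/2+T\le t\le k$ and all $B\preceq j\preceq C$,*
$$\theta(B^-)-r_k(B)-D_t\le v_t(j)\le\theta(C^+)+r_k(C)+D_t.\tag{6}$$

**Proof** For Part 1, fix $B$ and write $\beta_k=\beta_k(B)$. Let $e_1=0$ and $e_{k+1}=(1-\beta_k)e_k+\beta_k(\eta_k-\bar\eta_k)$. Then
$$\mathbb E\{e_{k+1}^2\mid\mathcal F_k,J_k\}\le e_k^2-\beta_ke_k^2+H^2\beta_k^2.$$
The last term is summable, so the supermartingale theorem of Robbins and Siegmund [1971] shows that $e_k^2$ converges and $\sum_k\beta_ke_k^2<\infty$ w.p.1. Thus $e_k\to0$.

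The sequence $w_k(B)-e_k$ follows Step 2 with $\bar\eta_k$ in place of $\eta_k$. Since $\sum_k\beta_k=\infty$, its limit points are within $\limsup_kb_k$ of $[\theta(B^-),\theta(B^+)]$. Part 1 follows from Lemma 4 with $R=0$, any $D>\limsup_kb_k$, and $B=C=\{j\}$.

For Part 2, fix $t$ and $B$, and write $m=m_t(B)$ and $\Lambda=\Lambda_k$. All sums over $s$ below run over $t-T\le s<t$. Let
$$\pi=\prod_{s=t-T}^{t-1}(1-\alpha_s),\qquad\gamma_s=\alpha_s\prod_{i=s+1}^{t-1}(1-\alpha_i),\qquad m^0=\pi\,m_{t-T}(B).$$
By (5), we have $\gamma_s\le2\alpha$, $\pi\le\alpha$ and $\sum_s\gamma_s=1-\pi\ge1/2$. Unrolling (2) gives
$$m=m^0+\sum_s\gamma_s\mathbf 1(J_s\in B),\qquad m\,w_t(B)=m^0w_{t-T}(B)+\sum_s\gamma_s\mathbf 1(J_s\in B)\,\eta_s.\tag{7}$$
In particular, $m\le1$ and $m^0\le\min\{\alpha,m\}\le\sqrt{\alpha m}$.

We first bound the noise $Z=\sum_s\gamma_s\mathbf 1(J_s\in B)(\eta_s-\bar\eta_s)$. For fixed $x>0$, Hoeffding's lemma shows that $\exp\{\pm xZ-x^2H^2\sum_s\gamma_s^2\mathbf 1(J_s\in B)/8\}$ has mean at most one. Therefore,
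$$|Z|\le xH^2\alpha m/4+\Lambda/x$$
with probability at least $1-2e^{-\Lambda}$. We use this with $x=2^{i+1}\sqrt{\Lambda/\alpha}/H$ for each integer $i\ge0$ such that $4^{-i}>\alpha$. There are at most $k$ such integers. If $m>\alpha$, the one with $4^{-i-1}<m\le4^{-i}$ gives $|Z|\le1.25H\sqrt{\alpha\Lambda m}$. If $m\le\alpha$, the same bound follows from $|Z|\le Hm$. By (7), the distance from $w_t(B)$ to $[\theta(B^-),\theta(B^+)]$ is then at most
$$D_t+\frac{Hm^0+|Z|}{m}\le D_t+\frac{3H\sqrt{\alpha\Lambda}}{u_t(B)}.\tag{8}$$

We next bound $m$ from below. The variables $X_s=\gamma_s\mathbf 1(J_s\in B)/(2\alpha)$ lie in $[0,1]$, where $e^{-x}\le1-x/2$. Successive conditioning and (A3) give $\mathbb E\{\exp(-\sum_sX_s)\}\le\exp(-\rho\mu(B)/(8\alpha))$. Thus, with probability at least $1-e^{-\Lambda}$,
$$m\ge\rho\mu(B)/4-2\alpha\Lambda.\tag{9}$$

Both (8) and (9) hold for all $t$ and $B$, except with probability at most $3k^2|\mathcal B|e^{-\Lambda}=\delta/|\mathcal A|$. Apply Lemma 4 with $R=3H\sqrt{\alpha\Lambda}$. If $\rho\mu(B)\ge16\alpha\Lambda$, then (9) gives $m\ge\rho\mu(B)/8$, so $2R/u_t(B)\le r_k(B)$. Otherwise $r_k(B)>H$, and any inequality in (6) that involves this block is trivial. □

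### 1.2 Convergence Proof for Algorithm 1

Under (A1), we have $b_k=0$, so Part 1 of Lemma 5 gives convergence under (A2). Now assume (A3). If $\alpha_k=1/2$, then $\Delta_k^\theta\equiv H$ and the bound is trivial. Otherwise, (6) with $t=k$ places $v_k(j)$ between the two terms of (3), and $\theta(j)$ also lies between them. This proves the bound. Taking $\delta=k^{-2}$, we obtain convergence from (4) and the Borel-Cantelli lemma. This proves Proposition 2.

## 2 Applications to Monotone Q-Learning

Consider a Markov decision problem with states $\mathcal S$, a finite action set $\mathcal A$, transition probabilities $p_{js}(a)$, expected costs $g(j,a)$ and discount factor $\lambda\in[0,1)$. Costs are bounded, and we shift and scale them to lie in $[0,1]$. From now on, $H=1/(1-\lambda)$. The optimal Q-factors and the value function satisfy
$$\tilde Q^a(j)=g(j,a)+\lambda\sum_sp_{js}(a)\tilde V(s),\qquad\tilde V(s)=\min_a\tilde Q^a(s).\tag{10}$$

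### 2.1 Block Variant of the Q-Learning Algorithm

**Algorithm 2**

(1) Initialize one copy of Algorithm 1 for each action $a$, denote its projected iterate by $Q^a_k$, and let $k=1$.

(2) Observe a pair $(J_k,A_k)$, a cost $g_k\in[0,1]$ and a next state $S_k$. Put $\eta_k=g_k+\lambda\min_aQ_k^a(S_k)$.

(3) Carry out Steps 2 and 3 of Algorithm 1 in every copy. Copy $A_k$ receives $(J_k,\eta_k)$ and the other copies receive the idle value.

(4) Repeat from Step 2 with $k+1$ in place of $k$.

Since $1+\lambda H=H$, Proposition 1 and induction give $\eta_k\in[0,H]$ and $Q^a_k\in\mathcal V$. The projections need to be evaluated only at $S_k$, so an iteration takes $O(|\mathcal B||\mathcal A|)$ time. Letting $\mathcal G_k$ be the history before iteration $k$, we consider the following assumptions.

(B1) Given $\mathcal G_k$, $J_k$ and $A_k$, the cost $g_k$ has mean $g(J_k,A_k)$, and $S_k=s$ with probability $p_{J_ks}(A_k)$.

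(B2) We have $\tilde Q^a\in\mathcal V$ for all $a$.

(B3) Every copy satisfies (A2), with history $\mathcal G_k$.

(B4) Every copy follows (2), and $\mathbb P\{J_k=j,A_k=a\mid\mathcal G_k\}\ge\rho\,\mu(j)$ for all $j,a,k$, with $\rho$ and $\mu$ as in (A3).

Any step sizes in $[0,1]$ that meet the conditions of Kunnumkal and Topaloglu [2010] yield (B3) when applied to every block containing the observed state. The sampling rule in their experiments, which mixes greedy moves with uniform restarts, meets the exploration condition in (B4). We do not assume that the dynamic programming operator preserves monotonicity. The next proposition is our main result.

**Proposition 6** *Let $\{Q_k\}$ be generated by Algorithm 2 under (B1) and (B2), on any finite partial order.*

(1) *If either (B3) or (B4) holds, then $Q_k\to\tilde Q$ w.p.1.*

(2) *Under (B4), for each $k$, with probability at least $1-\delta$,*
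$$|Q^a_k(j)-\tilde Q^a(j)|\le\Delta_k^{\tilde Q^a}(j)+H\bar\Delta_k\quad\text{for all }j,a,\qquad\text{where }\ \bar\Delta_k=\max_{i,b}\sum_sp_{is}(b)\,\Delta_k^{\tilde V}(s).$$

Combining Part 2 with (4) and Lemma 3, and using $1+H\le2H$, gives explicit rates.

**Corollary 7** *On the event in Part 2 of Proposition 6, the following statements hold for all $a$.*

(1) *We have $\|Q_k^a-\tilde Q^a\|\le68H^2\sqrt{\alpha_k\Lambda_k/(\rho\min_j\mu(j))}$.*

(2) *On the dyadic grid, suppose that $\mu$ is a product distribution and $p_{is}(b)\le\kappa\mu(s)$ for all $i,s,b$. Then every probability vector $\nu\le\kappa\mu$ satisfies*
$$\|Q_k^a-\tilde Q^a\|_\nu\le(4d+68)\,H^2\Big(\frac{2H\kappa^d\ell^d\Lambda_k\log^2(k+8)}{\rho\,k}\Big)^{1/(d+2)}.\tag{11}$$

Under uniform sampling, Part 1 has the usual tabular order $\sqrt{n|\mathcal A|/k}$, up to logarithms and powers of $H$. In (11), the number of states appears only inside logarithms, so the error can be small before most states have been visited.

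The bound (11) also controls the policy that is greedy for $Q_k$. Its excess cost from the initial distribution $\nu$ is $\sum_{t\ge0}\lambda^t\,\mathbb E\{\tilde Q^{a_t}(X_t)-\tilde V(X_t)\}$, where $X_t$ and $a_t$ are its states and actions. The difference in braces is at most $\sum_a|Q_k^a(X_t)-\tilde Q^a(X_t)|$, and the law of each $X_t$ is at most $\kappa\mu$. The excess cost is therefore at most $|\mathcal A|H$ times the right side of (11).

For fixed $d$ and $\lambda$, the next proposition shows that the powers of $k$, $\kappa$ and $\rho=1/|\mathcal A|$ in (11) cannot be improved.

**Proposition 8** *Let $d$ and $\kappa$ be positive integers, $\lambda\in[0,1)$ and $k\ge\kappa^d|\mathcal A|$. There are arbitrarily large grids, with $\mu$ uniform, and probability vectors $\nu\le\kappa\mu$ with the following property. For every estimator $\hat Q$ based on $k$ transitions from independent uniform state-action pairs, some problem with (B1), (B2) and $p_{is}(b)\le\kappa\mu(s)$ has*
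$$\mathbb E\Big\{\max_a\|\hat Q^a-\tilde Q^a\|_\nu\Big\}\ge\frac1{48d}\Big(\frac{\kappa^d|\mathcal A|}{k}\Big)^{1/(d+2)}.$$

**Proof** We apply Assouad's hypercube argument to the cells in a diagonal band of the grid. Appendix C has the details. □

### 2.2 Convergence Proof for Algorithm 2

Let $V_t=\min_aQ_t^a$ and
$$E_t=\max_{i,b}\sum_sp_{is}(b)\,|V_t(s)-\tilde V(s)|.$$
We apply Lemma 5 to copy $a$ with $\theta=\tilde Q^a$. By (B1) and (10), its bias satisfies $b_t\le\lambda E_t\le\lambda\|Q_t-\tilde Q\|$. Under (B3), Part 1 of the lemma gives
$$\limsup_t\|Q_t-\tilde Q\|\le\lambda\limsup_t\|Q_t-\tilde Q\|\quad\text{w.p.1}.$$
The iterates are bounded, so this upper limit is zero.

Now assume (B4). As before, we may suppose that $\alpha=\alpha_k<1/2$. With probability at least $1-\delta$, (6) holds in every copy with $D_t$ replaced by $\lambda\max_{t-T\le s<t}E_s$. Neither this quantity nor $r_k$ depends on the action. We can therefore minimize all three members of (6) over $a$, which gives the same inequalities for $V_t$ and $\tilde V$. Consequently, for $k/2+T\le t\le k$,
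$$|V_t(j)-\tilde V(j)|\le\Delta_k^{\tilde V}(j)+\lambda\max_{t-T\le s<t}E_s,\qquad\text{and hence}\qquad E_t\le\bar\Delta_k+\lambda\max_{t-T\le s<t}E_s.$$
Starting from $E_t\le H$, induction on $i$ shows that $E_t\le H\bar\Delta_k+\lambda^iH$ whenever $k/2+iT\le t\le k$.

Let $I=\lfloor k/(2T)\rfloor\ge1$. The case $i=I-1$ covers $k-T\le t<k$. Applying (6) at iteration $k$ then gives
$$|Q_k^a(j)-\tilde Q^a(j)|\le\Delta_k^{\tilde Q^a}(j)+\lambda H\bar\Delta_k+\lambda^IH.$$
By (5), we have $\lambda^I\le e^{-I/H}\le e\,(k+8)^{-0.8}\le\sqrt\alpha$. Since $r_k(B)\ge H\sqrt\alpha$ for every block, (3) gives
$$\Delta_k^{\tilde V}(j)\ge\min\{H-\tilde V(j),H\sqrt\alpha\}+\min\{\tilde V(j),H\sqrt\alpha\}\ge H\sqrt\alpha.$$
Thus $\lambda^IH\le\bar\Delta_k$, and Part 2 follows from $\lambda H+1=H$. Convergence under (B4) follows from (4) and the Borel-Cantelli lemma with $\delta=k^{-2}$. This proves Proposition 6.

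## 3 Comparison with the Original Method

In this section, $\mathcal S=\{1,\dots,n\}$ has the usual order. Given $v\in\mathcal V$, an observation $(J,\eta)$ and a step size $\alpha\in[0,1]$, the method of Kunnumkal and Topaloglu [2010] computes $z=v(J)+\alpha[\eta-v(J)]$ and moves to $v'$, where
$$M=\begin{cases}[z+v(J+1)]/2&\text{if }J<n,\ z>v(J+1)\\ [z+v(J-1)]/2&\text{if }J>1,\ z<v(J-1)\\ z&\text{otherwise,}\end{cases}\qquad v'(j)=\begin{cases}\min\{v(j),M\}&\text{if }j<J\\ M&\text{if }j=J\\ \max\{v(j),M\}&\text{if }j>J.\end{cases}\tag{12}$$
We omit their truncation at fixed bounds, which is inactive here because all values remain in $[0,H]$. Their Q-learning algorithm, which we also call **Algorithm 3**, starts from $Q_1^a\in\mathcal V$. It applies (12) to $Q_k^{A_k}$ with $J=J_k$ and $\eta=g_k+\lambda\min_aQ^a_k(S_k)$.

### 3.1 A Quadratic Number of Iterations Is Sufficient

**Proposition 9** *Assume (B1), (B2) and $\mathbb P\{J_k=j,A_k=a\mid\mathcal G_k\}\ge\rho/n$ for all $j,a,k$. For $\epsilon\in(0,H]$ and $\delta\in(0,1)$, let*
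$$W=\frac{2nH}\rho\log\frac{2H}\epsilon,\qquad R=n\log\frac{32H^2}\epsilon+\log\frac{2(|\mathcal A|+W+1)}\delta,\qquad\alpha=\frac{\epsilon^2}{64H^4R}.$$
*After $K=\lceil W/\alpha\rceil$ iterations with constant step size $\alpha$, Algorithm 3 satisfies $\|Q_{K+1}-\tilde Q\|\le\epsilon$ with probability at least $1-\delta$.*

**Proof** We use an exponential potential whose weights decrease geometrically along the states, so that the projection adds little to its drift. Appendix D has the details. □

With the other parameters fixed, we have $K=O(n^2)$.

### 3.2 A Quadratic Number of Iterations Is Necessary

The lower bound already holds for estimation, which is the case of one action and $\lambda=0$.

**Proposition 10** *There is an absolute constant $c>0$ with the following property. Let $H=1$, $v_1\in\mathcal V$ and $1\le K\le cn^2$. Let $1\ge\alpha_1\ge\dots\ge\alpha_K\ge0$ be deterministic step sizes, which may depend on $n$ and $K$. Then there is a problem satisfying (A1), with independent identically distributed observations and uniform $J_k$, on which the iterates of (12) satisfy*
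$$\mathbb E\Big\{\frac1n\sum_j|v_{K+1}(j)-\theta(j)|\Big\}\ge c.$$

**Proof** Steps larger than $1/n$ can move many components at once. If there are enough such steps, we show that skewed noise produces a bias. If there are too few, we show that an earlier error survives. Appendix E has the details. □

Propositions 9 and 10 show that the original method needs $\Theta(n^2)$ iterations in the worst case to reach any fixed expected error below $c$, in either the average or the max norm. On these estimation problems, unprojected sample averages reach a fixed average error in $O(n)$ iterations. By Proposition 2 and Lemma 3, Algorithm 1 needs only polylogarithmically many. The constant $c$ in our proof is very small, and this worst-case result does not conflict with the empirical gains that Kunnumkal and Topaloglu report.

## 4 Conclusions

We strengthened the convergence theorem for Q-learning with max-norm projections in two ways. For the original algorithm, we found the exact order of the worst-case iteration count in the number of states. By projecting block averages in a weighted max norm, we obtained an algorithm that works on any partial order and attains the minimax rate on grids, with only logarithmic dependence on the number of states.

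Some questions remain. We assumed bounded observations, and we do not claim that our powers of $1/(1-\lambda)$ are optimal. Proposition 10 does not cover step sizes that depend on the data, such as those based on visit counts. It would also be useful to find an analogue of Lemma 4 for convex value functions.

## A Appendix: Proof of Proposition 1

Write $t_j=\Pi^u_w(j)$. Each fraction in (1) lies in $[0,H]$. Moving $j$ up the order enlarges the range of the maximum and shrinks the range of the minimum. Hence $\Pi^u_w\in\mathcal V$.

Let
$$f_j(t)=\max_{B\preceq j}u(B)[w(B)-t],\qquad h_j(t)=\max_{C\succeq j}u(C)[t-w(C)].$$
These functions are continuous, with $f_j$ strictly decreasing and $h_j$ strictly increasing. By (1), we have $t_j\ge t$ if and only if $f_j(t)\ge h_j(t)$. Thus $t_j$ is their crossing point, and it minimizes $\max\{f_j,h_j\}$.

Suppose that $x\in\mathcal K$ is at weighted distance $r$ from $w$. Then $f_j$ and $h_j$ are both at most $r$ at $x(\{j\})$, and so they are both at most $r$ at $t_j$. Let $x^*(B)$ be the point of $[t_{B^-},t_{B^+}]$ nearest to $w(B)$. We have $x^*\in\mathcal K$ and $x^*(\{j\})=t_j$. Moreover,
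$$u(B)|w(B)-x^*(B)|\le\max\{0,f_{B^+}(t_{B^+}),h_{B^-}(t_{B^-})\}\le r.$$
Therefore $x^*$ is a minimizer. □

## B Appendix: Proof of Lemma 3

Let $h=\sigma_k/\kappa$, and let $\mu_i$ be the $i$th marginal of $\mu$. In coordinate $i$, let $x^\uparrow$ be the least $y\ge x$ with $\mu_i([x,y])\ge h$, or $N+1$ if there is none. Define $j^\uparrow$ coordinatewise, and put $\theta=H$ at points that have a coordinate equal to $N+1$.

Every interval is a union of at most $\ell$ dyadic intervals. If $j^\uparrow\in\mathcal S$, there is therefore a block $C$ between $j$ and $j^\uparrow$ with $\mu(C)\ge(h/\ell)^d$, and so $r_k(C)\le17H\sigma_k$. Whether or not $j^\uparrow\in\mathcal S$, the first term of (3) is at most $\theta(j^\uparrow)+17H\sigma_k$.

For a nondecreasing $\phi:\{1,\dots,N+1\}\to[0,H]$, we have
$$\sum_x\mu_i(x)[\phi(x^\uparrow)-\phi(x)]=\sum_{y=1}^N[\phi(y+1)-\phi(y)]\;\mu_i\{x\le y:\mu_i([x,y])<h\}\le Hh.$$
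Changing one coordinate at a time and using the product form of $\mu$, we obtain $\sum_j\mu(j)[\theta(j^\uparrow)-\theta(j)]\le dHh$. The summands are nonnegative, so the corresponding sum under $\nu$ is at most $dH\sigma_k$. Thus the first term of (3) exceeds $\theta(j)$ by at most $(d+17)H\sigma_k$ on average under $\nu$. Reversing the order and replacing $\theta$ by $H-\theta$ gives the same bound for the second term. □

## C Appendix: Proof of Proposition 8

Let $L=\lceil(3k/(\kappa^d|\mathcal A|))^{1/(d+2)}\rceil$, and let $N$ be any multiple of $\kappa L$. Divide the grid into equal cubes indexed by $q\in\{0,\dots,\kappa L-1\}^d$, and call $|q|=\sum_iq_i$ the level of a cube. The levels are covered by $\kappa$ disjoint bands of $dL$ consecutive integers. Some band, starting at level $s$, contains at least a fraction $1/\kappa$ of the cubes. Let $\nu$ be uniform on the states in this band, so that $\nu\le\kappa\mu$.

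All transitions have law $\nu$ and are independent of the costs. Actions other than action 1 cost 1. Given bits $\omega_q\in\{0,1\}$, action 1 has a Bernoulli cost with mean
$$g_\omega=\frac14+\frac{|q|-s+\omega_q}{2dL}$$
on cube $q$ in the band, mean $1/4$ below the band, and mean $3/4$ above it. Distinct comparable cubes have different levels, so $g_\omega$ is monotone. Action 1 is optimal, $\tilde Q^1=g_\omega+\lambda\,\nu^\top\tilde Q^1$, and the other Q-factors are constant. Thus (B2) holds. The estimator $\hat g=\hat Q^1-\lambda\,\nu^\top\hat Q^1$ satisfies $\|\hat g-g_\omega\|_\nu\le2\|\hat Q^1-\tilde Q^1\|_\nu$.

Bernoulli laws with means $x,y\in[1/4,3/4]$ have relative entropy at most $\frac{16}3(x-y)^2$. If two choices of $\omega$ differ in one bit, the relative entropy between the laws of the data is therefore at most
$$\frac k{|\mathcal A|(\kappa L)^d}\cdot\frac{16}{3(2dL)^2}\le\frac49.$$
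By Pinsker's inequality, their total variation distance is at most $1/2$. At any state of the affected cube, the two means differ by $1/(2dL)$, so the two expected errors of $\hat g$ average at least $1/(8dL)$. Averaging over $\omega$ and over states under $\nu$, we find an $\omega$ with $\mathbb E\{\|\hat Q^1-\tilde Q^1\|_\nu\}\ge1/(16dL)$. The result follows from $L\le3(k/(\kappa^d|\mathcal A|))^{1/(d+2)}$. □

## D Appendix: Proof of Proposition 9

Put $y=\epsilon/(8H)$, $\zeta=y/(4H)$ and $\gamma=y/(\alpha H^2)$. Then $\gamma y=R$ and $\gamma\alpha H\le1/8$. Let $x_k=Q_k-\tilde Q$, $D_1=H$ and
$$D_{k+1}=\max\Big\{\Big(1-\frac{\alpha\rho}{2nH}\Big)D_k,\ \frac{3\epsilon}4\Big\}.$$
We have $D_k\ge6Hy$ and $D_{K+1}+y\le\epsilon$. Define
$$\phi_k^a(j)=\zeta^je^{\gamma[x_k^a(j)-D_k]},\qquad\psi_k^a(j)=\zeta^{n+1-j}e^{\gamma[-x_k^a(j)-D_k]},\qquad\Phi_k=\sum_{j,a}[\phi_k^a(j)+\psi_k^a(j)].$$

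We first examine one update with $D_k$ held fixed. We drop the iteration and action indices, write $v=Q_k^{A_k}$, and put $\xi=z-v(J)$, so that $|\xi|\le\alpha H$. Note that $\phi(j)=c_je^{\gamma v(j)}$, where $c_{j+1}\le\zeta c_j$ by (B2).

**Case 1** Suppose that $\xi\ge0$. Only components $j\ge J$ can change. Each starts at or above $v(J)$ and, if it changes, ends at or below $z$. Hence $\sum_j\phi(j)$ increases by at most $\phi(J)(e^{\gamma\xi}-1)/(1-\zeta)$.

**Case 2** Suppose that $\xi<0$. Replacing $v(J)$ by $z$ changes the sum by $\phi(J)(e^{\gamma\xi}-1)$. If the projection acts, it moves components $J-1$ and $J$ to their midpoint. This does not increase the sum, because $c_{J-1}\ge c_J$ and the exponential is convex. No other component increases.

In both cases, the change is at most $\phi(J)[\gamma\xi+\gamma^2\xi^2+4\zeta\gamma|\xi|]$. By (B1) and (10), the mean of $\xi$ given $\mathcal G_k,J_k,A_k$ is at most $\alpha[\lambda\|x_k\|-x(J)]$. If $\|x_k\|\le D_k+y$, the conditional mean of the change is therefore at most
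$$\gamma\alpha\,\phi(J)\,[\lambda D_k-x(J)+3y]\le\gamma\alpha\,\phi(J)\Big[D_k-x(J)-\frac{D_k}{2H}\Big]\le\frac\alpha2-\frac{\gamma\alpha D_k}{2H}\,\phi(J),$$
where the last step uses $-se^s\le1/2$. The same bound holds for $\psi$ by symmetry.

Let $h=\gamma\alpha\rho D_k/(2nH)\le1/16$. Replacing $D_k$ by $D_{k+1}$ multiplies the potential by at most $e^h$. Averaging over $(J_k,A_k)$ gives, on the event $\|x_k\|\le D_k+y$,
$$\mathbb E\{\Phi_{k+1}\mid\mathcal G_k\}\le e^h[(1-h)\Phi_k+\alpha]\le\Phi_k+2\alpha.$$
Stop at the first $k$ with $\|x_k\|>D_k+y$, or at $K+1$ if that comes first. Since $\Phi_1\le2|\mathcal A|$, the stopped potential has mean at most $2(|\mathcal A|+W+1)$. Whenever $\|x_k\|>D_k+y$, we have $\Phi_k>\zeta^ne^R=2(|\mathcal A|+W+1)/\delta$. Markov's inequality completes the proof. □

## E Appendix: Proof of Proposition 10

Besides preserving $\mathcal V$, the update (12) has the following three properties. They are all that we use, and they also hold for the leveling update, which always takes $M=z$.

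(P1) If $\eta\ge v(J)$, then $v'\ge v$, and $v'(j)\ge v(J)+\alpha[\eta-v(J)]/2$ for $j\ge J$.

(P2) If $\eta\le v(J)$, then $v'(j)=v(j)$ for $j>J$, and $v'(j)\ge\min\{v(j),z\}$ for $j\le J$.

(P3) The update commutes with reversing the states and replacing every value $x$ by $1-x$.

Put $b=2^{-40}$ and $p=b/16$. A *chain* is a set of iterations $t_1<\dots<t_r$ with $J_{t_1}\ge\dots\ge J_{t_r}$. We consider monotone vectors $x_t$, each determined by the history before iteration $t$, that satisfy
$$x_{t+1}(j)\ge\begin{cases}x_t(j)&\text{if }j>J_t\\ \min\{x_t(j),\,x_t(J_t)-b\alpha_t\}&\text{if }j\le J_t.\end{cases}\tag{13}$$
For $s\le t$, tracing (13) backward produces a chain in $[s,t)$, with all its states at least $j$, such that
$$x_t(j)\ge x_s(j')-b\sum_{i\in\text{chain}}\alpha_i.\tag{14}$$
Here $j'$ is the first state of the chain, or $j'=j$ if the chain is empty. We need two lemmas.

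**Lemma 11** *Among at most $T$ given iterations, let $L$ be the length of the longest chain whose states lie in a given set of $w$ states. For $0<y\le1/2$ and $0\le\tau\le1$,*
$$\mathbb E\{e^{\tau L}\}\le\exp\big(\tau[2wy+eT/(ny)]\big).$$

**Proof** The expected number of chains of length $r$ is at most $\binom Tr\binom{w+r-1}rn^{-r}$. Also, $\binom{w+r-1}ry^r\le(1-y)^{-w}\le e^{2wy}$. Multiplying the expected number by $e^r$ and summing over $r\ge0$ proves the case $\tau=1$. Jensen's inequality gives the other cases. □

For a power of two $a$ with $1/n\le a\le b$, *phase $a$* consists of the $K_a$ consecutive iterations with $a<\alpha_t\le2a$. Let $s_a=K_aa^2/204800$. The *deficit* of a vector $x$ is $\max_j[bj/n-x(j)]$.

**Lemma 12** *Suppose that (13) holds in phase $a$, and let $D$ and $D'$ be the deficits at its start and end. Each of the following holds with some $\xi_a\ge0$ such that $\mathbb E\{\xi_a\}\le a\log(1/a)$.*

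(1) *We have $D'\le D+s_a+\xi_a$.*

(2) *Suppose also that $x_t\ge0$, and that each iteration is marked with probability $p$, independently of $J_t$ and the past. If marked iterations satisfy $x_{t+1}(j)\ge\min\{b,x_t(J_t)+a/4\}$ for $j\ge J_t$, then $D'\le\max\{D-s_a,0\}+\xi_a$.*

**Proof** We condition on the history at the start of the phase. Put $\sigma=a/8$, $\gamma=10/\sigma$, $N=b/\sigma$ and $T=20N/p$. Then $N\le n$ and $T$ are integers, and $\gamma s_a=K_a/T$. For $i=1,\dots,N$, cell $i$ consists of the states in $((i-1)n/N,\,in/N]$. It has between $n/(2N)$ and $2n/N$ states, the least of which we call $j_i$. Define
$$X_i=\exp\big(\gamma[\sigma(i-1)-x(j_i)]\big).$$
At the start of the phase, $X_i\le e^{\gamma D}$. At the end, $e^{\gamma D'}\le e^{10}\sum_iX_i$.

Divide the phase into $r=\lfloor K_a/T\rfloor$ rounds of $T$ iterations and one shorter round. In a given round, let $L_{i,q}$ be the length of the longest chain within cells $i,\dots,i+q$, and let $Z_{i,q}=\exp(160\,b\,L_{i,q})$. Lemma 11 with $y=N/(n\sqrt b)\le8\sqrt b$ gives
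$$\mathbb E\{Z_{i,q}^2\}\le\exp\big(320\sqrt b\,[4(q+1)+320e]\big)\le e^{q+1}.\tag{15}$$

Write $X_i$, $X_i(t)$ and $X_i'$ for the values at the start of the round, at iteration $t$ and at the end. The variables $X_i$ are independent of the states and marks drawn in the round. Since $\gamma b\alpha_t\le160b$, (14) gives
$$X_i(t)\le\sum_{q\ge0}e^{-10q}Z_{i,q}X_{i+q},\tag{16}$$
where term $q$ accounts for chains that begin in cell $i+q$. The same bound holds for $X'_i$. With $m=\max_i\mathbb E\{X_i\}$ and $m'=\max_i\mathbb E\{X_i'\}$, (15) and (16) yield $m'\le2m$.

Under the assumptions of Part 2, consider a full round and $i\ge2$. Let $F$ be the event that no marked iteration falls in cell $i-1$. Then $\mathbb P\{F\}\le(1-p/(2N))^T\le e^{-10}$. If $F$ fails, choose such a marked iteration $t$, and trace (13) backward from state $j_i$ at the end of the round to time $t+1$. If the trace has left cell $i$, continuing it to the start of the round produces a term of (16) with $q\ge1$. Otherwise, it reaches a state in cell $i$ whose value is at least $\min\{b,x_t(j_{i-1})+2\sigma\}$, so that $X_i'\le Z_{i,0}\max\{1,e^{-10}X_{i-1}(t)\}$. Combining these cases with (16) gives
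$$X_i'\le\mathbf 1(F)Z_{i,0}X_i+\sum_{q\ge1}e^{-10q}Z_{i,q}X_{i+q}+Z_{i,0}+e^{-10}Z_{i,0}\sum_{q\ge0}e^{-10q}Z_{i-1,q}X_{i-1+q}.$$
By (15) and the Cauchy-Schwarz inequality,
$$\mathbb E\{X_i'\}\le(e^{-4.5}+2e^{-9}+2e^{-9.5})\,m+e^{1/2}\le m/e+2.$$
Also $X_1'\le1$, because $x_t\ge0$. Hence $m'\le m/e+2$.

At the end of the phase, $\max_i\mathbb E\{X_i\}$ is therefore at most $2^{r+1}e^{\gamma D}$ in Part 1, and at most $2(e^{\gamma D-r}+4)$ in Part 2. Let $G=D+s_a$ in Part 1 and $G=\max\{D-s_a,0\}$ in Part 2. Both bounds are at most $14e^{\gamma G}$. For $\xi_a=\max\{D'-G,0\}$, we obtain
$$\mathbb E\{e^{\gamma\xi_a}\}\le1+14e^{10}N\le1/a.$$
Jensen's inequality finishes the proof. □

We now prove Proposition 10. Choose a power of two $a_0\le b$ such that the sum of $a\log(1/a)$ over powers of two $a\le a_0$ is at most $b/16$. Take $c=a_0^2$. Since $1\le K\le cn^2$, we have $n\ge1/a_0$.

Call an iteration *early* if $\alpha_t>2a_0$, *middle* if it belongs to a phase with $1/n\le a\le a_0$, and *late* otherwise. These groups occur in this order, and late iterations have $\alpha_t\le2/n$. By Lemma 11 with $y=\sqrt c$ and Jensen's inequality, the longest chain of late iterations has expected length at most $5n\sqrt c$. Therefore,
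$$\mathbb E\Big\{\max_{\text{late chains}}\ \sum_{t\in\text{chain}}\alpha_t\Big\}\le10\sqrt c\le\frac1{16}.\tag{17}$$
Let $S$ be the sum of $s_a$ over the middle phases. We consider two cases.

**Case 1** Suppose that $S\ge b$. Take $\theta\equiv p$, with Bernoulli observations independent of the states. Put $x_t=\min\{v_t,b\}$, and mark the iterations with $\eta_t=1$. By (P1) and (P2), both (13) and the assumptions of Part 2 of Lemma 12 hold.

The deficit before the middle iterations is at most $b$. After them, it is at most $\max\{b-S,0\}+\sum_a\xi_a$, which has mean at most $b/16$. By (14) and (17), the late iterations lower each component of $x$ by at most $b/16$ in expectation. For $j\ge n/2$, we conclude that
$$\mathbb E\{v_{K+1}(j)\}-p\ge b/2-3b/16\ge b/4.$$
The expected average error is thus at least $b/8\ge c$.

**Case 2** Suppose that $S<b$. Let $t_0-1$ be the number of early iterations. Let $W_t(j)$ be the largest sum of step sizes along a chain in $[t_0,t)$ whose states are all at least $j$. The vectors $x_t=-bW_t$ are monotone, satisfy (13), and have deficit $b$ at time $t_0$. Their deficit is always at least $bW_t(1)$. Part 1 of Lemma 12 and (17) give
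$$\mathbb E\{W_{K+1}(1)\}\le1+S/b+1/16+1/16\le3.$$

Let $j_0=n-\lfloor n/3\rfloor+1$. Consider a problem with $\theta\equiv\theta_0$ in which $\eta_t=\theta_0$ whenever $J_t\ge j_0$. If $v_{t_0}(j_0)\ge\theta_0+h$ for some $h>0$, then (P1), (P2) and $1-\alpha_t\ge e^{-2\alpha_t}$ show by induction that
$$v_t(j)-\theta_0\ge h\,e^{-2W_t(j)}\quad\text{for all }j\ge j_0,\ t\ge t_0.$$
The variable $W_{K+1}(1)$ is independent of the history before $t_0$, and at least a quarter of the states satisfy $j\ge j_0$. By Jensen's inequality, the conditional expected average error is then at least $he^{-6}/4$. It remains to produce such an $h$.

**Case 2.a** Suppose that there is no early iteration. By (P3), we may assume that $v_1(j_0)\ge1/2$. Take $\theta_0=0$, $\eta_t\equiv0$ and $h=1/2$. The expected average error is at least $e^{-6}/8\ge c$.

**Case 2.b** Suppose that there is an early iteration, and let $t=t_0-1$ be the last one. Take $\theta_0=1/2$. Observations equal $1/2$ at the first and last $\lfloor n/3\rfloor$ states, and are fair Bernoulli variables at the remaining, central, states. The state $J_t$ is central with probability at least $1/3$. By (P3) and the symmetry of this problem, we may assume that, with probability at least $1/6$, it is central and $v_t(J_t)\ge1/2$. With probability at least $1/12$, we also have $\eta_t=1$, and then (P1) gives $v_{t_0}(j_0)\ge1/2+a_0/2$. Taking $h=a_0/2$, the expected average error is at least $a_0e^{-6}/96\ge c$. □
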